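# Mediated Uncoupled Learning with Black-box Learners: When the Teacher Must Be Learned, and How Well

Claude

*Autonomous unpublished manuscript*

## Abstract

In mediated uncoupled learning, $Y$ must be predicted from $X$ using samples of $(X,U)$ and separate samples of $(U,Y)$. The standard method trains a teacher $h(U)$ on the labels and a student $f(X)$ on the teacher's outputs. It needs only off-the-shelf supervised learners, but its label cost grows with the description length $D$ of the teacher. We determine when any method with polynomially many pairs and calls to a supervised learner can avoid this cost. For every student class, one can learn with $0.99D$ labels if and only if one can learn with a number of labels independent of $D$, and this holds if and only if the class is learnable from statistical queries. For every Boolean student class, we also determine the exact limiting minimax risk at almost every ratio of labels to $D$. It is the largest error of a predictor that statistical queries cannot improve and whose entropy is at most $D$ divided by the number of labels. The lower bounds are unconditional.

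## 1 Introduction

Examples that pair an input $X$ with an output $Y$ are sometimes unavailable, although both variables can be observed together with a mediator $U$. Yamane et al. (2021) named this setting *mediated uncoupled learning*. Their two-step method, 2Step-RR, fits a teacher $h(U)$ to $Y$ and then a student $f(X)$ to $h(U)$. They gave two arguments for it. It follows the principle of Vapnik (1995) by avoiding a hard intermediate task, the prediction of $U$. It can also be assembled from existing supervised learners.

However, learning the teacher is itself an intermediate task. If $U$ is a text or a detailed image, the teacher may need far more labels than the student would need from coupled data. Can this task be removed too, while still using supervised learners as black boxes?

In this paper, we answer the question for every student class. Suppose that the teacher is described by $D$ bits, that there are $n'$ labels, and that polynomially many $(X,U)$-pairs and training calls are allowed.

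First, we prove a dichotomy (Theorem 4). If the student class is learnable in the statistical query (SQ) model of Kearns (1998), the number of labels need not depend on $D$. Otherwise, no method can bring it down even to $0.99D$. For example, parities on $d$ bits are learnable from $O(d)$ coupled examples. With uncoupled data, $D=d^3$ and $0.99D$ labels, they require exponentially many pairs or calls.

Second, for Boolean classes, we compute what a given number of labels achieves (Theorem 5). Informally,

$$\text{minimax risk}=\max\big\{\text{error of }p:\ \text{statistical queries cannot improve }p,\ \ \mathrm{Ent}(p)\le D/n'\big\},$$

where $\mathrm{Ent}(p)$ is the average entropy of a label drawn according to the predictor $p$. The upper and lower bounds agree, including their constants.

Both results rest on a lower bound that hides the true teacher among random decoys. Its main ingredient is a lemma showing that the labels of an SQ-hard class rarely produce an unusually large linear score. The lemma holds even if the score is chosen after seeing all the inputs, which a statistical query cannot do.

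## 2 Problem Setup

A *problem* consists of a set $\mathcal M$ of input distributions and a student class $\mathcal F$ of functions $\mathcal X\to[-1,1]$, with $|\mathcal F|\le2^d$. It is *Boolean* if these functions take values in $\{\pm1\}$. A teacher class is a list $\mathcal H=(h_1,\dots,h_K)$ of functions $\mathcal U\to[-1,1]$, with $K\le2^D$. Here $d$ and $D$ are positive integers.

A distribution of $(X,U,Y)$ with $|Y|\le1$ is *admissible* if

$$X\sim\mu\in\mathcal M,\qquad f^*:=\mathbb E[Y\mid X=\cdot\,]\in\mathcal F,\qquad \mathbb E[Y\mid U,X]=h^*(U)\ \text{ for some }h^*\in\mathcal H.\tag{1}$$

These are the conditions of correct specification and conditional mean independence used by Yamane et al. (2021). The data are $n$ *pairs* $(X_i,U_i)$ and $n'$ *labeled examples* $(U'_j,Y'_j)$, all independent.

Norms and inner products are those of $L^2(\mu)$. We write $\mathrm{clip}$ for truncation to $[-1,1]$, $\log$ for the natural logarithm, and $C$ for absolute constants that may change from line to line.

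**Definition 1.** A *black-box learner* knows $\mathcal F$, $\mathcal M$ and $D$, and sees all $X_i$ and $Y'_j$. It makes at most $T$ adaptive calls of two kinds.

- In a *training call*, it chooses arbitrary losses $\ell_i,\ell'_j:[-1,1]\to\mathbb R$. It receives the smallest $k$ minimizing $\sum_i\ell_i(h_k(U_i))+\sum_j\ell'_j(h_k(U'_j))$, and the values of $h_k$ on all $n+n'$ mediators.
- In an *evaluation call*, it names an index $k$ and receives those values.

It outputs $\hat f:\mathcal X\to[-1,1]$. Its *risk* is the supremum of $\mathbb E\|\hat f-f^*\|^2$ over teacher classes and admissible distributions.

Randomness and all other computation, including optimization over $\mathcal F$, are free. We take $n,n',T\ge1$.

**Definition 2.** An *SQ learner* receives independent inputs from $\mu$ and submits queries $g:\mathcal X\to[-1,1]$ in rounds. Each query is answered by an arbitrary number within a tolerance $\tau$ of $\mathbb E[g(X)Y]$. A family of problems indexed by $d$ is *SQ-learnable* if $\mathbb E\|\hat f-f^*\|^2\le\varepsilon$ can be guaranteed with the numbers of inputs and queries, and $1/\tau$, all at most $\mathrm{poly}(d,1/\varepsilon)$.

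For binary labels, this is the model of Kearns (1998) with access to unlabeled inputs.

Yamane et al. (2023) extended mediated uncoupled learning to Bregman divergences. Mehta and Harchaoui (2025) analyzed the same indirect predictor for zero-shot prediction. Xia and Wainwright (2024) bounded the student's error by the teacher's error averaged over the mediator, in a setting where labeled examples also contain $X$. For linear functionals, Hirshberg and Wager (2021) and Gu et al. (2026) used balancing weights to reduce the effect of a nuisance regression, whose complexity is still charged to the labeled sample. None of these works characterizes what black-box methods can do.

SQ learnability was characterized through nearly orthogonal functions by Blum et al. (1994), Simon (2007), Szörényi (2009) and Feldman (2012). We use Feldman's formulation. An earlier equivalence between statistical queries and a different form of access is that of Kasiviswanathan et al. (2011) for local privacy.

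Limits of training oracles in other settings were studied by Hazan and Koren (2016) and Rohatgi and Foster (2025). The closest lower-bound idea we know is in Dughmi and Pour (2026), who hide a target behind hypotheses that win the training calls. They construct a particular class for a different semi-supervised problem. Here the decoys must work for every SQ-hard student class.

## 3 Approach Based on Learning the Teacher

2Step-RR is a black-box learner with one call. It computes a least-squares fit $\tilde h\in\mathcal H$ to the labels, and then a least-squares fit $\tilde f\in\mathcal F$ to the values $\tilde h(U_i)$. The oracle inequality for least squares over a finite class (Györfi et al., 2002, Theorem 7.1), applied to each step, and Jensen's inequality give

$$\mathbb E\|\tilde f-f^*\|^2\le C\Big(\frac dn+\frac D{n'}\Big).\tag{2}$$

The variant Joint-RR of Yamane et al. (2021) is also a black-box learner when its objective is minimized alternately over $f$ and $h$.

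Eq. (2) says nothing when $n'<D$. The obstacle is not a lack of information: Section 4.1 shows that $O(d/\varepsilon^2)$ labels, up to a logarithm, always suffice if exponentially many calls are allowed. The issue is what can be done with a feasible number of calls.

## 4 Proposed Methods

Our method has three parts. Each uses its own portion of the data.

### 4.1 Backward Regression

To estimate $\mathbb E[g(X)Y]$, we regress $g(X)$ on $U$, which uses no labels. We only need a function $\psi(U)$ whose residual is nearly uncorrelated with every teacher. Algorithm 1 finds one by the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018).

> **Algorithm 1: Backward Regression** (query $g$, tolerance $\tau$)
>
> Set $\beta=\tau/8$ and $\psi=0$. Repeat at most $\lfloor\beta^{-2}\rfloor+1$ times:
> 1. Take a fresh batch of pairs and put $e_i=g(X_i)-\psi(U_i)$.
> 2. For $s=\pm1$, let $h^s\in\mathcal H$ be the least-squares fit to the targets $se_i/\beta$.
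> 3. If the batch average of $se_ih^s(U_i)$ exceeds $2\beta$ for some $s$, set $\psi\leftarrow\mathrm{clip}(\psi+s\beta h^s)$. Otherwise stop.
>
> **Return** the average of $\psi(U'_j)Y'_j$ over a batch of labels reserved for the current round.

**Theorem 1.** *Let $\tau,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 answers $q$ queries, submitted adaptively in $r$ rounds, all within tolerance $\tau$. It uses*

$$n'\le Cr\tau^{-2}\log\frac q\delta,\qquad T\le Cq\tau^{-2},\qquad n\le Cq\tau^{-4}\Big(D+\log\frac q{\tau\delta}\Big).$$

We prove this in Appendix B. Up to an additive constant, the mean squared error of $f$ is $\|f\|^2-2\mathbb E[f(X)Y]$. One round therefore selects among $q$ predictors with a number of labels logarithmic in $q$. Taking all of $\mathcal F$ as candidates gives the claim in Section 3.

### 4.2 Learning the Student from Queries

Algorithm 2 is the descent method of Feldman (2012), with estimated inner products and a greedy choice of queries.

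> **Algorithm 2: Query Descent** (class $\mathcal G\subseteq\mathcal F$, integer $M\ge2$)
>
> Set $\sigma=1/(8M)$ and $p=0$. Repeat at most $\sigma^{-2}+1$ times:
> 1. From fresh inputs, estimate $\langle f-p,f'-p\rangle$ by $\hat G(f,f')$, and also estimate $\langle f-p,p\rangle$, within $\sigma$ for all $f,f'\in\mathcal G$.
> 2. Scan $\mathcal G$ in decreasing order of $\hat G(f,f)$, starting with $W=\emptyset$. Add $f$ to $W$ if $|\hat G(f,f')|\le7\sigma$ for all $f'\in W$. End the scan if $|W|=M$.
> 3. For each $f\in W$, query $(f-p)/2$ with tolerance $\sigma/2$. This yields an estimate $c_f$ of $\langle f-p,f^*-p\rangle$ within $2\sigma$.
> 4. If some $|c_f|>4\sigma$, set $p\leftarrow\mathrm{clip}\big(p+\tfrac\sigma2\,\mathrm{sign}(c_f)(f-p)\big)$. Otherwise stop.
>
> **Return** $p$.

### 4.3 Using an Undertrained Teacher

Algorithm 2 can stop far from $f^*$. For Boolean problems, a teacher can rule out some of these stopping points even when it is too inaccurate to imitate.

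For a tuple $\mathbf f=(f_1,\dots,f_M)\in\mathcal F^M$ and $a\in[M]$, let $\omega_a(x)=M/|\{b:f_b(x)=f_a(x)\}|$. Define

$$\mathrm{sc}(\mathbf f,a,h)=\mathbb E\Big[\log_2\omega_a(X)-(\log_2e)\big(\omega_a(X)\mathbf 1\{h(U)=f_a(X)\}-1\big)\Big].\tag{3}$$

This score involves only $(X,U)$. It is small when $h$ agrees with $f_a$ at inputs where few members of the tuple do.

> **Algorithm 3: Teacher Pruning** (integers $M\ge2$ and $m$)
> 1. Fit $\tilde h\in\mathcal H$ to $m$ labels by least squares.
> 2. From fresh pairs, estimate every $\mathrm{sc}(\mathbf f,a,\tilde h)$ within $\sigma=1/(8M)$.
> 3. Let $\mathcal G$ consist of those $f\in\mathcal F$ for which the estimate is at most $D/m+3\sigma$ for every $(\mathbf f,a)$ with $f_a=f$.
>
> **Return** the output of Algorithm 2 on $\mathcal G$, with queries answered by Algorithm 1.

## 5 Theoretical Analysis

### 5.1 Witnesses and Their Entropy

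Let $\mathrm{Rad}(v)$ be the distribution on $\{\pm1\}$ with mean $v$, and let $\mathrm{ent}(v)$ be its entropy in bits. For $p:\mathcal X\to[-1,1]$, put $\mathrm{Ent}(p)=\mathbb E_\mu[\mathrm{ent}(p(X))]\in[0,1]$.

**Definition 3.** A *witness of size $M$* consists of $\mu\in\mathcal M$, a function $p:\mathcal X\to[-1,1]$, and $f_1,\dots,f_M\in\mathcal F$ such that

$$|\langle f_a-p,f_b-p\rangle|\le1/M\qquad(a\ne b).$$

Its *error* is $\min_a\|f_a-p\|^2$, and its *entropy* is $\mathrm{Ent}(p)$. Let $\Phi_M(t)$ be the supremum of the errors of witnesses of size $M$ and entropy at most $t$, with $\sup\emptyset=0$.

Seen from $p$, the possible targets lie in many nearly orthogonal directions, so a query detects few of them. The function $\Phi_M(t)$ is nonincreasing in $M$ and nondecreasing in $t$. Without the entropy constraint, witnesses are essentially those of Feldman's strong SQ dimension. The entropy will determine the number of labels.

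### 5.2 Upper Bound

**Theorem 2.** *Let $M\ge2$.*

*(a) For every problem, Algorithm 2 on $\mathcal F$, with queries answered by Algorithm 1, has risk at most $\Phi_M(1)+2/M$. It uses*

$$n'\le CM^4\log M,\qquad T\le CM^5,\qquad n\le CM^7(D+d+\log M).$$

*(b) For every Boolean problem and $m\ge CM^4d$, Algorithm 3 uses $m$ further labels, obeys the same bounds on $T$ and $n$, and has risk at most*

$$\Phi_M\big(D/m+3M^{-1/4}\big)+2/M.$$

The proof is in Appendix C.

### 5.3 Lower Bound

The next theorem is our main technical result. It does not require $\mathcal F$ to be Boolean or finite.

**Theorem 3.** *Let $t\ge0$, $\gamma\in(0,1)$, and $\Gamma=\lceil500(n+n'+T)/\gamma\rceil$. Suppose that*

$$n't+5\sqrt{n'/\gamma}+C\log^3\Gamma\le D.\tag{4}$$

*Then every black-box learner has risk at least $\Phi_{\Gamma^9}(t)-\gamma$. This holds already for the known teacher class consisting of the coordinate functions on $\mathcal U=\{\pm1\}^{2^D}$.*

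For this class, an evaluation call reads a coordinate of the raw mediators. The bound therefore applies to any algorithm that runs for $T$ steps with full access to the data, even if exact empirical risk minimization over $\mathcal H$ takes one step.

In the proof (Appendices D and E), one coordinate of $U$ equals $Y$ and the others are decoys drawn from $\mathrm{Rad}(p(X))$. A decoy fits all labels with probability about $2^{-n'\mathrm{Ent}(p)}$. We show that, for any call, it also scores as well as the true teacher on the pairs with probability at least $2^{-C\log^3\Gamma}$, apart from a rare event. Under Eq. (4), some decoy does both, and the true teacher is never returned.

### 5.4 Equivalence with Statistical Query Learning

For a family of problems indexed by $d$, call a black-box method *efficient* if, for all $d$, $D$ and $\varepsilon\in(0,1)$, it attains risk at most $\varepsilon$ with $n,T\le\mathrm{poly}(d,D,1/\varepsilon)$.

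**Theorem 4.** *For every family of problems, the following are equivalent.*

1. *The family is SQ-learnable.*
2. *Some efficient method uses $n'\le\mathrm{poly}(d,1/\varepsilon)$ labels, whatever the value of $D$.*
3. *For some constant $\alpha\in(0,1)$, some efficient method uses $n'\le(1-\alpha)D+\mathrm{poly}(d,1/\varepsilon)$ labels.*
4. *$\Phi_M(1)\le\varepsilon$ for some $M\le\mathrm{poly}(d,1/\varepsilon)$.*

Thus a method that saves one percent of $D$ can be replaced by one that saves all of it. The proof is in Appendix F.

### 5.5 Exact Minimax Risk

For a family of Boolean problems, define

$$\varphi(t)=\lim_{b\to\infty}\limsup_{d\to\infty}\Phi_{d^b}(t).$$

This is the largest error of witnesses of superpolynomial size and entropy at most $t$. The function is nondecreasing, so it has at most countably many discontinuities.

For an integer $c\ge1$, take $D=d^c$ and $n'=\lfloor D/t\rfloor$. Let $R_c(t)$ be the infimum of $\limsup_{d\to\infty}(\text{risk})$ over sequences of black-box learners with $n,T\le\mathrm{poly}(d)$. Large $c$ describes a teacher much larger than the student.

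**Theorem 5.** *For every family of Boolean problems and every continuity point $t>0$ of $\varphi$, we have $R_c(t)\ge\varphi(t)$ for all $c$, and*

$$\lim_{c\to\infty}R_c(t)=\varphi(t).$$

*Algorithm 3 attains this limit.*

This is also proved in Appendix F.

### 5.6 Discussion on the Assumptions

Theorem 1 tolerates violations of Eq. (1). Let $h^*(U)=\mathbb E[Y\mid U]$. Suppose that $\mathbb E|\mathbb E[Y\mid U,X]-h^*(U)|\le\xi$ and that $\mathbb E|h^*(U)-h(U)|\le\xi'$ for some $h\in\mathcal H$. Then its conclusion holds with tolerance $\tau+\xi+2\xi'$ (Appendix B).

Efficiency here counts pairs and calls. Algorithm 1 also preserves polynomial running time, so it can be combined with any polynomial-time SQ algorithm. Algorithms 2 and 3 enumerate the student class, and we have not optimized their polynomial overheads.

The lower bound concerns the worst teacher class. A method that exploits the structure of a particular class may do better. Exact joint optimization over $\mathcal F\times\mathcal H$ is also outside the model, since it is not a training call.

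## 6 Examples

Conjunctions and decision lists are SQ-learnable under all distributions (Kearns, 1998). Their label cost is therefore independent of the teacher class.

Parities, $x\mapsto(-1)^{s\cdot x}$ with $s,x\in\{0,1\}^d$, illustrate the other side. The following is proved in Appendix G.

**Proposition 6.** *Every Boolean family satisfies $\varphi(t)\le\min(t,1)$. For parities under all distributions, $\varphi(t)=\min(t,1)$. For parities under the uniform distribution, $\varphi(t)=\mathbf 1\{t\ge1\}$.*

Under the uniform distribution, the limiting risk falls from $1$ to $0$ as $n'/D$ crosses $1$. The coefficient of $D$ in Theorem 4 is therefore optimal. Moreover, with $D=d^3$ and $n'\le0.99D$, Theorem 3 shows that risk below $1/2$ requires $n+T\ge2^{\Omega(d)}$.

Under all distributions, the limiting risk is exactly $\min(D/n',1)$. Here the teacher term in Eq. (2) is optimal up to a constant: polynomially many calls improve on the single call of 2Step-RR by at most that factor.

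These lower bounds extend to every student class containing the parities. One such class consists of clipped ReLU networks with one hidden layer of $d$ units.

## 7 Conclusion

We characterized when black-box supervised learners can bypass the teacher in mediated uncoupled learning: exactly when the student is learnable from statistical queries. For Boolean students, we determined the limiting risk as a function of the ratio of labels to teacher size. Two questions remain open: the exact risk for real-valued students, and the best polynomial label bound for a given SQ-learnable class.

## Appendix

### A. Elementary Inequalities

Consider a witness and real coefficients with $\sum_a|\lambda_a|\le1$. Expanding the square gives

$$\Big\|\sum_a\lambda_a(f_a-p)\Big\|^2\le4\max_a|\lambda_a|+1/M.\tag{5}$$

The binary entropy function $H_2$ satisfies the standard bounds $4z(1-z)\le H_2(z)\le2\sqrt z$ and $|H_2(z)-H_2(z')|\le H_2(|z-z'|)$. Hence

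$$1-v^2\le\mathrm{ent}(v),\qquad|\mathrm{ent}(u)-\mathrm{ent}(v)|\le\sqrt{2|u-v|}.\tag{6}$$

For $\bar f=M^{-1}\sum_af_a$, Eqs. (5) and (6) and Jensen's inequality give

$$\|\bar f-p\|^2\le5/M,\qquad|\mathrm{Ent}(\bar f)-\mathrm{Ent}(p)|\le(20/M)^{1/4}.\tag{7}$$

### B. Proof of Theorem 1

Use batches of $\lceil8\beta^{-2}\log(2^{D+2}q(\beta^{-2}+1)/\delta)\rceil$ pairs, and write $\hat{\mathbb E}$ for a batch average. Given the earlier batches, $e=g(X)-\psi(U)$ is a fixed function bounded by $2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, every batch satisfies

$$|\hat{\mathbb E}[eh]-\mathbb E[eh]|\le\beta\qquad\text{for all }h\in\mathcal H.$$

We work on this event.

At an update, $s\mathbb E[eh^s]\ge\beta$. Clipping does not increase the distance to $g(X)$, so $\mathbb E[e^2]$ decreases by at least $2\beta^2-\beta^2$. Its initial value is at most $1$. The loop therefore ends through its stopping rule.

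The function $h^s$ minimizes $\hat{\mathbb E}[h^2]-2s\hat{\mathbb E}[eh]/\beta$, so $s\hat{\mathbb E}[eh^s]\ge\max_hs\hat{\mathbb E}[eh]-\beta/2$. At termination, it follows that $\max_h|\mathbb E[eh]|\le4\beta=\tau/2$. By Eq. (1),

$$|\mathbb E[g(X)Y]-\mathbb E[\psi(U)Y]|=|\mathbb E[eh^*]|\le\tau/2.\tag{8}$$

The functions $\psi$ of a round are independent of its labels. With $\lceil8\tau^{-2}\log(4q/\delta)\rceil$ labels per round, all $q$ averages are within $\tau/2$ of their means with probability at least $1-\delta/2$. Counting batches and calls gives the stated bounds. ∎

In the setting of Section 5.6, replacing $Y$ by $h^*(U)$ in Eq. (8) costs at most $\xi$. Replacing $h^*$ by $h$ then costs at most $2\xi'$.

### C. Proof of Theorem 2

**Lemma 7.** *Suppose that $f^*\in\mathcal G$ and that all estimates and answers in Algorithm 2 have their stated accuracy. Then its output $p$ satisfies one of the following:*

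- *$\|f^*-p\|^2\le6\sigma$;*
- *$\mu$, $p$ and $M$ members of $\mathcal G$ form a witness of error at least $\|f^*-p\|^2-2\sigma$.*

*Proof.* At an update, $\mathrm{sign}(c_f)\langle f-p,f^*-p\rangle\ge2\sigma$ and $\|f-p\|^2\le4$. Thus $\|f^*-p\|^2$ decreases by at least $2\sigma^2-\sigma^2$. It starts at most $1$, so the algorithm ends through its stopping rule.

At that point, every $f\in W$ satisfies $|\langle f-p,f^*-p\rangle|\le6\sigma$, and hence $|\hat G(f^*,f)|\le7\sigma$. If $f^*\in W$, the first alternative holds.

Otherwise the scan ended before reaching $f^*$, since it would have added $f^*$. Thus $|W|=M$, and $\hat G(f,f)\ge\hat G(f^*,f^*)$ for all $f\in W$. The true inner products between distinct members of $W-p$ are at most $8\sigma=1/M$ in absolute value. The second alternative follows. ∎

**Part (a).** There are at most $65M^2$ rounds, each with at most $M$ queries of tolerance $1/(16M)$. With $CM^2(d+\log M)$ inputs per round, all estimates in Step 1 are accurate except with probability $1/(16M)$. Apply Theorem 1 with $\delta=1/(16M)$; this gives the resource bounds.

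On success, Lemma 7 bounds the loss by $\Phi_M(1)+1/M$. The loss never exceeds $4$, so a total failure probability of at most $1/(4M)$ adds at most $1/M$.

**Part (b).** Since $f^*$ is Boolean and $|Y|\le1$, we have $Y=f^*(X)=h^*(U)$ almost surely. Hence $\tilde h$ fits all $m$ labels exactly.

*The target survives pruning.* We use a weighted form of the counting argument of Blumer et al. (1987). Fix $(\mathbf f,a)$ with $f_a=f^*$, and put

$$L=\mathbb E[\log_2\omega_a(X)],\qquad A_h=\mathbb E[\omega_a(X)\mathbf 1\{h(U)=Y\}].$$

The inequality $A_h\le e^{A_h-1}$ gives $A_h2^{-L}\le2^{-\mathrm{sc}(\mathbf f,a,h)}$.

Attach to each labeled example its unobserved input $X'_j$. Let $E$ be the event that $\sum_{j\le m}\log_2\omega_a(X'_j)\ge m(L-\sigma)$. Since $1\le\omega_a\le M$, Hoeffding's inequality gives $\Pr(E^c)\le\exp(-2m\sigma^2/\log_2^2M)$. For each fixed $h$,

$$\begin{aligned}\Pr(E,\ h\text{ fits all }m\text{ labels})&\le2^{-m(L-\sigma)}\,\mathbb E\prod_{j\le m}\omega_a(X'_j)\mathbf 1\{h(U'_j)=Y'_j\}\\&=(A_h2^{\sigma-L})^m\le2^{-m(\mathrm{sc}(\mathbf f,a,h)-\sigma)}.\end{aligned}$$

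Sum over all $h$ with score above $D/m+2\sigma$, and then over $(\mathbf f,a)$. We obtain $\mathrm{sc}(\mathbf f,a,\tilde h)\le D/m+2\sigma$ whenever $f_a=f^*$, except with probability

$$M2^{dM}\big(e^{-2m\sigma^2/\log_2^2M}+2^{-m\sigma}\big)\le\frac1{16M}.$$

The last inequality uses $m\ge CM^4d$.

The integrand in Eq. (3) is bounded by $CM$. Thus $CM^5d$ fresh pairs estimate all scores within $\sigma$, except with probability $1/(16M)$. Outside these two events, $f^*\in\mathcal G$.

*Every surviving witness has small entropy.* For every tuple and all $x,u$,

$$\frac1M\sum_a\log_2\omega_a(x)=\mathrm{ent}(\bar f(x)),\qquad\frac1M\sum_a\omega_a(x)\mathbf 1\{\tilde h(u)=f_a(x)\}\le1.$$

If all members of the tuple belong to $\mathcal G$, then

$$\mathrm{Ent}(\bar f)\le\frac1M\sum_a\mathrm{sc}(\mathbf f,a,\tilde h)\le D/m+4\sigma.$$

By Eq. (7), every witness of size $M$ formed from $\mathcal G$ under the true $\mu$ has entropy at most $D/m+3M^{-1/4}$. We now apply Lemma 7 as in part (a). The four failure probabilities sum to at most $1/(4M)$. ∎

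### D. The Halfspace Lemma

Fix an integer $\Gamma\ge\max(n,500)$ and a witness $(\mu,p_0,f_1,\dots,f_M)$ with $M=\Gamma^9$. Put $\eta=\Gamma^{-4}$. Partition $[-1,1]$ into $\Gamma^4$ equal intervals, and let $p(x)$ be the midpoint of the interval containing $p_0(x)$. Then $|p-p_0|\le\eta$ and $|p|\le1-\eta$.

For $\mathbf x\in\mathcal X^n$, define two distributions on $\{\pm1\}^n$:

$$P_{\mathbf x}=\frac1M\sum_a\bigotimes_i\mathrm{Rad}(f_a(x_i)),\qquad Q_{\mathbf x}=\bigotimes_i\mathrm{Rad}(p(x_i)).$$

They can be almost mutually singular. Nevertheless, they are comparable on *halfspaces*, meaning sets of the form $\{y:w\cdot y\ge\theta\}$.

**Lemma 8.** *There is $\Delta\le C\log^3\Gamma$ such that the following holds with probability at least $1-1/\Gamma$ over $\mathbf X\sim\mu^n$. Every halfspace $B$ with $P_{\mathbf X}(B)\ge1/\Gamma$ satisfies $Q_{\mathbf X}(B)\ge2^{-\Delta}$.*

We need some standard facts. Let $\mathrm{kl}(u,v)$ be the Kullback–Leibler divergence of $\mathrm{Rad}(u)$ from $\mathrm{Rad}(v)$, and define the Hellinger metric by

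$$\rho(u,v)^2=\sum_{y=\pm1}\Big(\sqrt{(1+yu)/2}-\sqrt{(1+yv)/2}\Big)^2.$$

It satisfies $\rho(u,v)^2\le|u-v|$ and $\rho(u,v)^2\le\mathrm{kl}(u,v)$. By the Chernoff bound, the average $\bar y$ of $s$ independent $\mathrm{Rad}(u)$ variables therefore satisfies

$$\Pr(\rho(\bar y,u)\ge z)\le2e^{-sz^2}.\tag{9}$$

For $R\ge1$ and $0\le z\le R$, one has $z\log z-z+1\le(2+\log R)(\sqrt z-1)^2$ (Birgé and Massart, 1998). Applying this to the likelihood ratio gives

$$\mathrm{kl}(u,v)\le(2+\log(2/\eta))\,\rho(u,v)^2\qquad\text{if }|v|\le1-\eta.\tag{10}$$

Finally, we use the inequality of Feige (2006). If $\xi_i\ge0$ are independent and $\mathbb E\xi_i\le\nu$ for all $i$, then

$$\Pr\Big(\sum_i\xi_i\le\sum_i\mathbb E\xi_i+\nu\Big)\ge\frac1{13}.\tag{11}$$

We first control conditional means. The argument uses Maurey's idea of approximating a mixture by a few random members, as in Rudelson and Vershynin (2008).

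**Lemma 9.** *With probability at least $1-1/\Gamma$ over $\mathbf X$, the following holds for every $B\subseteq\{\pm1\}^n$ with $P_{\mathbf X}(B)\ge1/\Gamma$. The means $b_i=\mathbb E_{y\sim P_{\mathbf X}}[y_i\mid y\in B]$ satisfy*

$$\sum_i\rho(b_i,p(X_i))^2\le C\log^2\Gamma.$$

*Proof.* Let $J=\lceil\log_2\Gamma\rceil$ and fix $j\in\{0,\dots,J\}$. Put $\kappa=2^{-j/2}$ and $s=s_j=\lceil48\kappa^{-2}\log\Gamma\rceil$. Let $E_j$ be the set of $\mathbf x$ for which some $B$ with $P_{\mathbf x}(B)\ge1/\Gamma$ has at least $s+2$ indices satisfying $\rho(b_i,p(x_i))\ge\kappa$. We show that $\Pr(\mathbf X\in E_j)\le2\Gamma^{-2}$.

Draw $\mathbf X\sim\mu^n$ and, independently, a uniform tuple $\mathbf a=(a_1,\dots,a_s)\in[M]^s$. Given these, draw $y^l_i\sim\mathrm{Rad}(f_{a_l}(X_i))$ independently, and let $\bar y_i=s^{-1}\sum_ly_i^l$. Call $i$ *flagged* if $\rho(\bar y_i,p(X_i))\ge\kappa/2$.

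Given only $\mathbf a$, the indices are flagged independently with a common probability $\pi(\mathbf a)$. Let $A$ be the event that $\pi(\mathbf a)\le\Gamma^{-2}$ and at least $s+2$ indices are flagged. Then

$$\Pr(A)\le n^{s+2}\Gamma^{-2(s+2)}\le\Gamma^{-s-2}.\tag{12}$$

Now fix $\mathbf x\in E_j$ and a corresponding set $B$. Given $\mathbf X=\mathbf x$, all of $y^1,\dots,y^s$ lie in $B$ with probability at least $\Gamma^{-s}$. Condition on this event too. The pairs $(a_l,y^l)$ remain independent and identically distributed. Each $y_i^l$ now has mean $b_i$, and each $a_l$ has a distribution $\lambda$ with $\max_a\lambda_a\le\Gamma/M$. We check that each requirement of $A$ fails with conditional probability at most $1/4$.

First, by Eq. (9), we have $\rho(\bar y_i,b_i)<\kappa/2$ for all $i$, except with probability $2ne^{-s\kappa^2/4}\le1/4$. The triangle inequality then gives at least $s+2$ flagged indices.

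Second, let $f_\lambda=\sum_a\lambda_af_a$. The conditional expectation of $\pi(\mathbf a)$ is the probability of a flag at a fresh input $X_0\sim\mu$, when the $a_l$ are drawn independently from $\lambda$. Given $X_0$, its $s$ labels are then independent $\mathrm{Rad}(f_\lambda(X_0))$ variables. Eq. (5) gives $\|f_\lambda-p\|\le(\sqrt5+1)\Gamma^{-4}$. Using Eq. (9), Markov's inequality and $\kappa^{-2}\le2\Gamma$, we obtain

$$\begin{aligned}\mathbb E_{\mathbf a\sim\lambda^s}[\pi(\mathbf a)]&\le2e^{-s\kappa^2/16}+\mu\{\rho(f_\lambda,p)\ge\kappa/4\}\\&\le2\Gamma^{-3}+16\kappa^{-2}\|f_\lambda-p\|\le106\,\Gamma^{-3}.\end{aligned}$$

Hence $\pi(\mathbf a)>\Gamma^{-2}$ has conditional probability at most $106/\Gamma\le1/4$.

It follows that $\Pr(A\mid\mathbf X=\mathbf x)\ge\Gamma^{-s}/2$ for every $\mathbf x\in E_j$. Comparing with Eq. (12) gives $\Pr(\mathbf X\in E_j)\le2\Gamma^{-2}$. The union of the sets $E_j$ thus has probability at most $2(J+1)\Gamma^{-2}\le1/\Gamma$.

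Outside this union, group the indices by the dyadic size of $\rho^2\in[0,2]$. This gives

$$\sum_i\rho(b_i,p(X_i))^2\le n2^{-J}+\sum_{j=0}^J2^{1-j}(s_j+1)\le C\log^2\Gamma.\qquad∎$$

*Proof of Lemma 8.* Work on the event of Lemma 9, and let $B=\{y:w\cdot y\ge\theta\}$ satisfy $P_{\mathbf X}(B)\ge1/\Gamma$. Its conditional mean vector $b$ satisfies $w\cdot b\ge\theta$.

Draw $z_i\sim\mathrm{Rad}(b_i)$ independently and put $\xi_i=|w_i|-w_iz_i\ge0$. Choose $i_0$ maximizing $\mathbb E\xi_i$. Overwrite $z_{i_0}$ by a fixed sign with $w_{i_0}z_{i_0}=|w_{i_0}|$, and let $\tilde Q$ be the resulting product distribution.

Apply Eq. (11) to the indices $i\ne i_0$, with $\nu=\mathbb E\xi_{i_0}$. With probability at least $1/13$,

$$w\cdot z=\|w\|_1-\sum_{i\ne i_0}\xi_i\ge\|w\|_1-\sum_{i=1}^n\mathbb E\xi_i=w\cdot b\ge\theta.$$

Thus $\tilde Q(B)\ge1/13$. By Eq. (10) and Lemma 9,

$$\mathrm{KL}(\tilde Q\,\|\,Q_{\mathbf X})\le\log(2/\eta)+\sum_i\mathrm{kl}(b_i,p(X_i))\le C\log^3\Gamma.$$

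The data-processing inequality gives $\tilde Q(B)\log(1/Q_{\mathbf X}(B))\le\mathrm{KL}(\tilde Q\,\|\,Q_{\mathbf X})+\log2$, which proves the lemma. ∎

### E. Proof of Theorem 3

Fix a witness $(\mu,p_0,f_1,\dots,f_M)$ of size $M=\Gamma^9$, entropy at most $t$, and error $\varepsilon_0$. It suffices to show that the risk is at least $\varepsilon_0-\gamma$. Define $p$, $\eta$ and $\Delta$ as in Appendix D, and put

$$K=2^D,\qquad N=n+n',\qquad\Lambda=n't+1+5\sqrt{n'/\gamma}.$$

With a sufficiently large constant in Eq. (4), we have

$$D\ge\Lambda+\Delta+2\log_2\Gamma+1.\tag{13}$$

**The instance.** Choose $a\in[M]$ and $k^*\in\{K/2+1,\dots,K\}$ uniformly and independently. To generate an example, draw $X\sim\mu$. Given $X$, draw $Y\sim\mathrm{Rad}(f_a(X))$ and $K$ decoys from $\mathrm{Rad}(p(X))$, all independently. Let $U$ be the vector of decoys with coordinate $k^*$ replaced by $Y$. For each $(a,k^*)$, this distribution is admissible with $h^*(u)=u_{k^*}$. It is enough to bound the loss averaged over $(a,k^*)$.

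Let $\mathbf X$ and $\mathbf Y$ be the inputs and unobserved outputs of the pairs. Let $\mathbf Y'$ be the observed labels, and put $v_j=p(X'_j)$, where $X'_j$ is the unobserved input of labeled example $j$.

Let $Z$ be the $N\times K$ matrix of all decoys, with columns $Z^k$. The mediators form the same matrix with column $k^*$ replaced by $(\mathbf Y,\mathbf Y')$. Every loss is affine on $\{\pm1\}$, so a training call returns the first column maximizing the inner product with some vector $(w,w')\in\mathbb R^n\times\mathbb R^{n'}$.

**The decoy run.** Run the learner with the same $\mathbf X$, $\mathbf Y'$ and random seed, but answer its calls from $Z$. Let $G$ be the event that this run has two properties.

(i) No call names or returns $k^*$.

(ii) For each training call $(w,w')$, some $k\le K/2$ satisfies $(w,w')\cdot Z^k\ge(w,w')\cdot(\mathbf Y,\mathbf Y')$.

On $G$, the real run equals the decoy run, by induction on the calls. Indeed, evaluation calls read unchanged columns. In a training call, the column returned in the decoy run is unchanged, and the new column $k^*$ scores no more than an earlier column. The first maximizer is therefore the same.

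**Removing the signal from the labels.** Both $G$ and the loss of the decoy run are functions of

$$\Xi=(a,k^*,\mathbf X,\mathbf Y,(v_j)_j,\mathbf Y',Z,\text{seed}).$$

Define the *null distribution* of $\Xi$ by drawing $Y'_j$ from $\mathrm{Rad}(v_j)$ instead. Only the distribution of $(v_j,Y'_j)_j$ given $a$ changes. The total variation distance from the original distribution is thus at most

$$\frac{n'}2\sum_v\frac1M\sum_a\big|\langle\mathbf 1\{p=v\},f_a-p\rangle\big|,$$

where $v$ ranges over the $\Gamma^4$ midpoints.

For each $v$, apply Eq. (5) with coefficients $\pm1/M$ chosen to match the signs of the inner products. With the Cauchy–Schwarz inequality, this gives

$$\frac1M\sum_a|\langle\mathbf 1\{p=v\},f_a-p_0\rangle|\le\sqrt{5\mu\{p=v\}/M}.$$

Since $\sum_v\sqrt{\mu\{p=v\}}\le\Gamma^2$ and $|p-p_0|\le\eta$, the total variation distance is at most

$$\frac{n'}2\big(\Gamma^2\sqrt{5/M}+\eta\big)\le1/\Gamma.\tag{14}$$

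Under the null distribution, the decoy run is independent of $(a,k^*)$. Given $\mathbf X$, it is also independent of $\mathbf Y$, whose distribution is $P_{\mathbf X}$.

**The probability of $G$ under the null distribution.** Each call involves one index, so (i) fails with probability at most $2T/K\le1/\Gamma$. For (ii), let $Q'=\bigotimes_j\mathrm{Rad}(v_j)$. We establish three bounds.

*A decoy can fit the labels.* The quantity $-\log_2Q'(\{\mathbf Y'\})$ is a sum of $n'$ independent terms. Each has mean $\mathrm{Ent}(p)\le t+\sqrt{2\eta}$, by Eq. (6). Each has second moment at most $2\max_{z\in(0,1]}z\log_2^2z\le3$. Since $n'\sqrt{2\eta}\le1$, Chebyshev's inequality gives

$$Q'(\{\mathbf Y'\})\ge2^{-\Lambda},\tag{15}$$

except with probability $\gamma/8$.

*A decoy can compete on the pairs.* Suppose that $\mathbf X$ satisfies the conclusion of Lemma 8. For any $w$, consider

$$B_w=\big\{y:\ Q_{\mathbf X}\{z:w\cdot z\ge w\cdot y\}<2^{-\Delta}\big\}.$$

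If this set is nonempty, it equals $\{y:w\cdot y\ge w\cdot y_0\}$, where $y_0$ is a member of smallest score. It is then a halfspace with $Q_{\mathbf X}(B_w)<2^{-\Delta}$. Lemma 8 implies $P_{\mathbf X}(B_w)<1/\Gamma$.

The calls are independent of $\mathbf Y$ given $\mathbf X$. Hence, except with probability $(T+1)/\Gamma$, every training call satisfies

$$Q_{\mathbf X}\{z:w\cdot z\ge w\cdot\mathbf Y\}\ge2^{-\Delta}.\tag{16}$$

*There are enough decoys.* Given $\mathbf X$ and $(v_j)_j$, the columns of $Z$ are independent draws from $Q_{\mathbf X}\otimes Q'$. Halfspaces in $\mathbb R^N$ have VC dimension $N+1$. By Sauer's lemma, they define at most $2^{(N+1)^2}\le2^{\Gamma^2}$ subsets of $\{\pm1\}^N$.

By Eq. (13), a fixed set of probability at least $2^{-\Lambda-\Delta}$ contains none of the first $K/2$ columns with probability at most $e^{-\Gamma^2}$. Thus *every* halfspace of that probability contains one of them, except with probability $(2/e)^{\Gamma^2}\le1/\Gamma$. This includes halfspaces chosen after inspecting $Z$.

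Now consider a training call. The halfspace of columns scoring at least as much as $(\mathbf Y,\mathbf Y')$ contains

$$\{z:w\cdot z\ge w\cdot\mathbf Y\}\times\{\mathbf Y'\}.$$

By Eqs. (15) and (16), its probability is at least $2^{-\Lambda-\Delta}$, so (ii) holds. Altogether,

$$\Pr_{\rm null}(G^c)\le\gamma/8+(T+3)/\Gamma.\tag{17}$$

**The risk.** Let $\hat f_0$ be the output of the decoy run. Under the null distribution it is independent of $a$. By Eq. (7),

$$\mathbb E_{\rm null}\|\hat f_0-f_a\|^2\ge\frac1M\sum_a\|f_a-\bar f\|^2=\frac1M\sum_a\|f_a-p_0\|^2-\|\bar f-p_0\|^2\ge\varepsilon_0-\frac5M.$$

The loss is at most $4$, and $\hat f=\hat f_0$ on $G$. Eqs. (14) and (17) therefore give

$$\mathbb E\|\hat f-f_a\|^2\ge\mathbb E_{\rm null}\big[\|\hat f_0-f_a\|^2\mathbf 1_G\big]-\frac4\Gamma\ge\varepsilon_0-\frac\gamma2-\frac{4T+17}\Gamma\ge\varepsilon_0-\gamma.\qquad∎$$

### F. Proofs of Theorems 4 and 5

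**Theorem 4.**

*1 implies 2.* Run the SQ learner with accuracy $\varepsilon/2$, taking its inputs from separate pairs. Answer its queries by Theorem 1 with $\delta=\varepsilon/8$. Replacing each inaccurate answer by the exact value would give a valid SQ run, and the two runs agree with probability at least $1-\delta$. The risk is therefore at most $\varepsilon/2+4\delta=\varepsilon$. The number of labels does not involve $D$.

*2 implies 3.* This is immediate.

*3 implies 4.* Use the given method with accuracy $\varepsilon/2$, and put $z=\lceil\max(d,2/\varepsilon)\rceil$. For some constant $b$, we have $n'\le(1-\alpha)D+z^b$ and $n,T\le(zD)^b$.

Take $D=z^B$ for an integer $B\ge b$, and apply Theorem 3 with $t=1$ and $\gamma=\varepsilon/2$. Then $\Gamma\le z^{O(B)}$, and Eq. (4) follows from

$$z^b+5\sqrt{2z^{B+1}}+O\big((B\log z)^3\big)\le\alpha z^B.$$

For a sufficiently large constant $B$, this holds for all $z\ge2$. Theorem 3 then gives $\Phi_{\Gamma^9}(1)\le\varepsilon$, with $\Gamma^9\le\mathrm{poly}(d,1/\varepsilon)$.

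*4 implies 1.* Choose a polynomially bounded $M\ge4/\varepsilon$ with $\Phi_M(1)\le\varepsilon/2$. Algorithm 2 on $\mathcal F$ is an SQ learner. By Lemma 7 and the bound on its input estimates in Appendix C, its expected loss is at most $\Phi_M(1)+2/M\le\varepsilon$. ∎

**Theorem 5.** Fix $c\ge1$, $0\le t'<t$, $\gamma\in(0,1)$, and a sequence of learners with polynomial budgets. Since $n't'\le(t'/t)D$, Eq. (4) holds with $t'$ for all large $d$. Also, $\Gamma^9\le d^b$ for some constant $b$ and all large $d$. Theorem 3 gives

$$\limsup_d(\text{risk})\ge\limsup_d\Phi_{d^b}(t')-\gamma\ge\varphi(t')-\gamma.$$

Letting $t'\uparrow t$ and $\gamma\downarrow0$ proves $R_c(t)\ge\varphi(t)$.

Conversely, fix $t''>t$ and an integer $b\ge1$, and let $c\ge4b+2$. Run Algorithm 3 with $M=d^b$ and $m=n'-\lceil CM^4\log M\rceil$. For large $d$, we have $m\ge CM^4d$, and $D/m+3M^{-1/4}$ tends to $t$. Theorem 2(b) gives

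$$R_c(t)\le\limsup_d\Phi_{d^b}(t'').$$

Let $c\to\infty$, then $b\to\infty$, and then $t''\downarrow t$. ∎

### G. Proof of Proposition 6

The error of a Boolean witness is at most

$$\frac1M\sum_a\|f_a-p\|^2=1-\|\bar f\|^2+\|\bar f-p\|^2\le\mathrm{Ent}(p)+(20/M)^{1/4}+5/M,$$

by Eqs. (6) and (7). Hence $\varphi(t)\le\min(t,1)$.

For parities under all distributions and $t\le1$, let $\mu$ put mass $1-t$ at $0$ and spread the rest uniformly over the nonzero vectors. Take $p=\mathbf 1\{x=0\}$. Then $\mathrm{Ent}(p)=t$ and $\|f_a-p\|^2=t$. For distinct parities, $\langle f_a-p,f_b-p\rangle=-t/(2^d-1)$. This gives witnesses of every size below $2^d$, so $\varphi(t)=\min(t,1)$.

Under the uniform distribution, $p=0$ gives witnesses of error and entropy $1$ of every size up to $2^d$. Conversely, the members of a witness of error greater than $1/M$ are distinct. They are therefore orthogonal, and $\|\bar f\|^2=1/M$. Eqs. (6) and (7) give $\mathrm{Ent}(p)\ge1-1/M-(20/M)^{1/4}$. Thus $\varphi(t)=0$ for $t<1$. ∎
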